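# Matching the Best Finite-State Abstraction in Extensive-Form Card Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Large extensive-form games are usually played through an abstraction that sorts a player's observations into buckets. Once a perfect recall abstraction has been chosen, the CFR-BR algorithm finds its least exploitable strategy, but the choice itself has no comparable guarantee. We give an algorithm that competes with every finite-state abstraction, meaning one that carries one of $K$ buckets between rounds and updates it from one of $n$ possible observations. We consider two-player zero-sum games with public betting and a simulator for conditional deals. The observations must have a known distribution that is at most a constant times a product distribution, as in Texas hold'em. In expectation, our strategy is at most $\epsilon$ more exploitable in the unabstracted game than the best strategy in the best such abstraction. For a fixed number of rounds, the algorithm runs in polynomial time, and its strategy takes $nK$ words times a polynomial in $1/\epsilon$ and the size of the betting tree. When these two are also fixed, it makes $O(nK\log 2nK)$ simulator calls, however many deals the game has. This dependence on $n$ and $K$ is optimal up to logarithmic factors. The output is not itself a $K$-bucket strategy, and we show that requiring one makes the problem NP-hard.

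## Introduction

Extensive-form games describe sequential decisions made with hidden information. In games such as poker, a complete strategy can be far too large to store. The usual remedy is state-space abstraction, in which a designer groups the possible cards into buckets and a solver chooses how to play each bucket. The quality of the result is measured by its exploitability in the real game.

Solving the abstract game does not minimize this quantity, and a finer abstraction can even make it worse (Waugh et al. 2009). Johanson and colleagues (2012) removed this obstacle with CFR-BR, which trains an abstracted player against an unabstracted opponent. Their experiments also showed how much still rests on the designer. Three abstractions of equal size differed in exploitability by nearly 20%. Replacing a perfect recall abstraction by an imperfect recall one of the same size lowered exploitability from about 93 to 61 milli-big-blinds per game. This leaves a larger question: can an algorithm do as well as the *best* abstraction of a given size, without being told which one it is?

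Earlier work does not provide such a guarantee. Practical methods cluster hands by heuristic features (Gilpin, Sandholm, and Sørensen 2007; Johanson et al. 2013). Lanctot et al. (2012) and Kroer and Sandholm (2016) bound the loss when merged states have similar payoffs and chance probabilities, but an abstraction can hold an excellent strategy while merging very different states. Čermák, Lisý, and Bošanský (2020) refine an abstraction until it reaches a target exploitability, without bounding its size relative to the smallest one that would do. Even a fixed imperfect recall abstraction is NP-hard to optimize over (Koller and Megiddo 1992), as are bounded-memory strategies (Bose, Ibsen-Jensen, and Totzke 2024). Recent general methods for imperfect recall remain exponential in the worst case (Carminati et al. 2026; Zheng, Sim, and Varvitsiotis 2026).

In this paper we present **Boost-BR**, which matches the best finite-state abstraction, to within $\epsilon$ in expectation, in card games with public betting and nearly independent observations. To our knowledge it is the first efficient algorithm with this guarantee. One round of such an abstraction is a table with $nK$ entries. For a fixed number of rounds, betting tree, degree of dependence and accuracy, Boost-BR outputs $O(nK)$ words after $O(nK\log 2nK)$ simulator calls (Theorem 7). In both respects, competing with every abstraction costs little more than writing one down. The hidden factors are very large, and we make no claim of practical performance.

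The algorithm has two parts. The outer loop adapts the Frank-Wolfe boosting of Hazan and Singh (2021), using smoothed best responses (Hoda et al. 2010) and sparse sampling (Kearns, Mansour, and Ng 2002). The inner step, which is the main new ingredient, compresses the player's action values one round at a time. It keeps part of their correlation with an unknown optimal abstraction while using space only linear in $K$.

## Background

We first describe the games, the abstractions we compete with, and how the algorithm accesses the game.

**Card Games.** Chance draws a **deal** $\omega$ from a distribution $\mu$ on a finite set. Two players then move through a public **betting tree** with $B\ge2$ nodes. Each node $s$ belongs to a round $r(s)\in\{1,\dots,R\}$, and rounds never decrease along a path. In each round, each player receives a signal determined by the deal. Players have perfect recall. We write $o_{\le r}$ for player 2's signals through round $r$. At a leaf $z$, player 1 wins $u(\omega,z)\in[0,1]$ from player 2.

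The **value** $\mathrm{val}(\sigma)$ of a strategy for player 1 is her expected payoff against an unrestricted best response. Its **exploitability** is $v_1-\mathrm{val}(\sigma)$, where $v_1$ is the game value.

An **edge** $e=(s,a)$ is an action $a$ at one of player 1's nodes. For any node $s$, let $e(s)$ be her last edge before $s$, or $\emptyset$ if there is none. A strategy's **realization plan** $x_e(\omega)$ is the probability that she takes all of her actions on the path through $e$ when the opponent takes his. We set $x_\emptyset=1$.

**Finite-State Abstractions.** In round $r$, player 1 reads an **observation** $b_r$ with at most $n$ possible values. It may be the newly dealt cards, or any other function of her signals so far.

A **$K$-bucket strategy** carries one of $K$ buckets from each round to the next. Within round $r$, it chooses its actions and its next bucket by any randomized rule that depends only on the betting, the incoming bucket and $b_r$. Let $\mathrm{OPT}_K$ be the infimum of exploitability over these strategies. It ranges over the bucketing rules as well as the play.

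A given imperfect recall abstraction is the case $K=1$, with its own buckets used as observations. We do not optimize over bucketings that consult an arbitrary table of all past cards, since such a table has an entry for every card sequence.

**Definition 1** *A **$K$-chain** is a function $X(b_1,\dots,b_r)=P_1(b_1)\cdots P_r(b_r)$. Each $P_j(b)$ is a nonnegative matrix with at most $K$ rows and columns and with row sums at most 1. The first has one row and the last has one column.*

Every coordinate $x_e$ of a $K$-bucket strategy is a $K$-chain. Entry $(k,k')$ of $P_j(b)$ is the probability that, entering round $j$ with bucket $k$ and observing $b$, the player follows the path to $e$ and leaves with bucket $k'$. In the last factor, the outgoing bucket is ignored.

**Access to the Game.** We make two assumptions throughout.

1. *Near independence.* There is a known product distribution $\nu=\nu_1\times\dots\times\nu_R$ of full support and a known $\kappa$ such that $\mu(b_1,\dots,b_R)\le\kappa\,\nu(b_1,\dots,b_R)$. The probabilities $\mu(b_1,\dots,b_r)$ can be evaluated.
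2. *Simulation.* A **simulator call** draws a deal conditioned on a given value of $(b_1,\dots,b_r)$ or of $o_{\le r}$. It returns the deal's signals, observations and payoffs.

When the observations are cards, a simulator call simply deals the rest of the deck. In Texas hold'em, with each $\nu_r$ uniform, $\kappa=\frac{22100}{19600}\cdot\frac{52}{47}\cdot\frac{52}{46}<1.42$.

A word holds one number. Arithmetic operations, elementary functions and random draws have unit cost.

## Boost-BR

We build the algorithm in four steps. We first extend a strategy's value to arbitrary real scores, and then smooth it and estimate its gradient. Next we reduce the problem to compressing that gradient. Finally, we construct the compressor.

**Playing from Scores.** A **score** $F_e$ for an edge in round $r$ is a real function of $(b_1,\dots,b_r)$. We fix $F_\emptyset=1$, and write $F^+$ and $F^-$ for positive and negative parts. The strategy $\sigma^F$ plays $a$ at $s$ with probability proportional to $F^+_{(s,a)}$, and plays uniformly if these are all zero.

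For each node $s$ of player 1, define
$$t_s=\sum_aF_{(s,a)}-F_{e(s)},\qquad p_s=|t_s|+2\sum_aF^-_{(s,a)}.$$
Let $y_z(\omega)\in\{0,1\}$ indicate whether a pure strategy $y$ of player 2 allows leaf $z$. Our objective is
$$\Phi(F)=\min_y\;\mathbb E\sum_z y_z\,u(\omega,z)F_{e(z)}\;-\;\mathbb E\sum_s p_s .$$

**Theorem 1** *For all scores, $\mathrm{val}(\sigma^F)\ge\Phi(F)$. If $x$ is the realization plan of a $K$-bucket strategy, then $\Phi(x)$ is that strategy's value.*

**Proof.** A realization plan has every $p_s=0$, which gives the second claim. For the first, let $x^F$ be the plan of $\sigma^F$ and let $\Delta_e=|F_e-x^F_e|$. The vectors $F^+_{(s,\cdot)}$ and $x^F_{(s,\cdot)}$ are multiples of the same distribution, so
$$\sum_a\Delta_{(s,a)}\le\sum_aF^-_{(s,a)}+\Big|\sum_aF^+_{(s,a)}-x^F_{e(s)}\Big|\le p_s+\Delta_{e(s)}.$$
Fix a deal and a pure $y$. Only player 1 branches in the subtree that $y$ allows. Summing over her nodes in this subtree therefore telescopes to $\sum_zy_z\Delta_{e(z)}\le\sum_sp_s$. Since $u\in[0,1]$, the payoff of $\sigma^F$ against $y$ is at least $\Phi(F)$. □

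**Training against a Soft Best Response.** The minimum over $y$ can be computed by backward induction. At a leaf, set $V_z=\mathbb E[u(\omega,z)F_{e(z)}\mid o_{\le r(z)}]$. At an internal node $s$, form $\mathbb E[V_{s'}\mid o_{\le r(s)}]$ for each child $s'$. Add these if player 1 acts, and take their minimum if player 2 acts. The expectation is needed only when the round changes. Then
$$\Phi(F)=\mathbb E\Big[V_{\rm root}+\sum_s\min(t_s,-t_s)+\sum_{e\ne\emptyset}\min(2F_e,0)\Big].$$

We view the bracket as a tree of sum, minimum and conditional expectation **gates**. Each input $\ell$ has the form $c_\ell(\omega)F_{e_\ell}$. Counting nodes and edges gives three facts:

- The coefficients satisfy $\sum_\ell\max_\omega|c_\ell|\le6B$.
- The minimum gates have at most $4B$ arguments in total, and the natural logarithms of their arities sum to at most $2B$.
- Each path has at most $R$ expectation gates.

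Our scores will be random. Let $\|Z\|_*=(\mathbb EZ^2)^{1/2}$, where the expectation covers both the deal and the algorithm's random choices. The expected absolute change in any gate is at most the sum of those in its arguments, so
$$\mathbb E|\Phi(F)-\Phi(F')|\le6B\max_e\|F_e-F'_e\|_*. \tag{1}$$

Define $\Phi_\tau$ by replacing each minimum of $V_1,\dots,V_k$ with $-\tau\ln\big(\frac1k\sum_a\exp(-V_a/\tau)\big)$. The partial derivatives of this gate are **weights** $\pi_a\propto \exp(-V_a/\tau)$ that sum to 1. Let $\pi_\ell(\omega)$ be the product of the weights on the path to input $\ell$, and set
$$g_e=\sum_{\ell:\,e_\ell=e}\pi_\ell c_\ell,\qquad |g_e|\le 6B .$$

**Theorem 2** *$\Phi_\tau$ is concave, and $\Phi\le\Phi_\tau\le\Phi+2B\tau$. Its derivative in a direction $Z$ is $\mathbb E\sum_eg_eZ_e$. If $\|F_e\|_*,\|H_e\|_*\le\gamma$ for all $e$, then for $\eta\in[0,1]$,*
$$\mathbb E\,\Phi_\tau\big(F+\eta(H-F)\big)\ge\mathbb E\,\Phi_\tau(F)+\eta\,\mathbb E\sum_eg_e(H_e-F_e)-\frac{72\eta^2B^2\gamma^2}{\tau}.$$

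**Proof.** Every gate is concave and nondecreasing. A soft minimum commutes with adding a constant, and exceeds the minimum by between $0$ and $\tau\ln k$. The first two claims follow by induction. The weights above an expectation gate are functions of the signals on which that gate conditions. The chain rule and the tower property thus give the derivative.

For the last claim, fix the scores and a direction $Z$. For a gate with value $V$, define $m\ge0$ by $m^2=\mathbb E_\omega[\tau|V''|+(V')^2]$, where primes are derivatives along $Z$. At a soft minimum,
$$V'=\sum_a\pi_aV_a',\qquad V''=\sum_a\pi_aV_a''-\frac1\tau\Big(\sum_a\pi_a(V_a')^2-(V')^2\Big),$$
so $m^2\le\sum_am_a^2$. At a sum, $m\le\sum_am_a$ by Minkowski's inequality. A conditional expectation does not increase $m$. Hence, at every point,
$$\tau|\Phi_\tau''|\le\Big(\sum_\ell\|c_\ell Z_{e_\ell}\|_{L^2(\mu)}\Big)^2 .$$
For $Z=H-F$, the right side has expectation at most $(12B\gamma)^2$. Taylor's theorem completes the proof. □

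To estimate $g_e(\omega)$, we evaluate every argument of every minimum gate at $\omega$. In doing so, we recursively replace each conditional expectation by an average over $M$ fresh simulator calls. The resulting weights define an estimate $\hat g_e(\omega)\in[-6B,6B]$, which takes $O(B^2M^R)$ calls.

**Theorem 3** *If $\gamma\ge1$ and $\|F_e\|_*\le\gamma$ for all $e$, then $\|\hat g_e-g_e\|_*\le144B^3R\gamma/(\tau\sqrt M)$.*

**Proof.** For a gate, let $\Lambda$ be the sum of the norms of the inputs below it. Let $h$ be the largest number of expectation gates on a path from it to an input. We claim that its estimate satisfies $\|\hat V\|_*\le\Lambda$ and $\|\hat V-V\|_*\le h\Lambda/\sqrt M$.

At sums and soft minima, the absolute value and the absolute error are at most the corresponding sums over the arguments. At an expectation gate, each resampled deal has marginal distribution $\mu$, so the norm bound is preserved. The conditional mean of the average has error at most that of the argument, and the deviation from this mean has norm at most $\Lambda/\sqrt M$. This proves the claim.

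Each argument of a minimum gate therefore has error at most $6BR\gamma/\sqrt M$. The weights lie in $[0,1]$ and have partial derivatives bounded by $1/\tau$. So each $\pi_\ell$ has error at most $4B/\tau$ times this amount. Multiplying by $\sum_\ell\max|c_\ell|\le6B$ gives the bound. □

**Boosting with Sampling.** Functions of $(b_1,\dots,b_r)$ now carry the inner product and norm of $L^2(\nu)$. We have **noisy access** to such a function $f$ if each query at $b$ returns an independent value $\hat f(b)\in[-1,1]$ with mean $f(b)$. A **contraction** is a linear map that does not increase norms.

Let $A$ be a contraction from $L^2(\nu)$ to a Euclidean space of dimension at most $d$. Given independent draws $b^1,\dots,b^m$ from $\nu$, we estimate $Af$ by
$$v=\frac1m\sum_{l=1}^m\hat f(b^l)\frac{A\mathbf 1_{b^l}}{\nu(b^l)},\qquad \mathbb Ev=Af,\qquad\mathbb E\|v-Af\|^2\le\frac dm. \tag{2}$$
The last bound holds because the functions $\mathbf 1_b/\sqrt{\nu(b)}$ form an orthonormal basis. One term thus has second moment at most the squared Hilbert-Schmidt norm $\|A\|_{\rm HS}^2\le d$.

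**Definition 2** *For $\delta,\lambda\in(0,1]$, a **$(\delta,\lambda)$-compressor** is a randomized procedure with noisy access to a function $f$ of $r\le R$ observations. It outputs a contraction $A$ into dimension at most $d$. It must satisfy $\mathbb E\|Af\|\ge\lambda$ whenever $|\langle f,X\rangle|\ge\delta$ for some $K$-chain $X$.*

Given $\epsilon\in(0,1)$, take a compressor with $\delta=\epsilon/(24\kappa B^2)$, and set
$$\tau=\frac{\epsilon}{8B},\quad\gamma=\frac{\sqrt{2\kappa}}{\lambda^2},\quad N=\Big\lceil\frac{1152B^2\gamma^2}{\tau\epsilon}\Big\rceil,\quad M=(B^2RN)^2 .$$
For the current scores, define
$$f_e(b)=\frac{\mu(b)}{6B\kappa\,\nu(b)}\,\mathbb E[\hat g_e\mid b],$$
with $f_e(b)=0$ when $\mu(b)=0$. Drawing a deal given $b$ and computing $\hat g_e$ provides noisy access to $f_e$.

Boost-BR starts with $F_e=0$ for every edge. On iterations $t=0,\dots,N-1$, it does the following.

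1. For each edge $e$, run the compressor on $f_e$ to obtain $A$.
2. Estimate $Af_e$ by (2) with $m=d$ fresh queries. Set $H_e=\lambda^{-2}A^*v$, where $A^*$ is the adjoint.
3. When all edges are done, update each $F_e\leftarrow F_e+\frac2{t+2}(H_e-F_e)$.

The output is $\sigma^F$. It is stored as at most $NB$ pairs $(A,v)$, and is evaluated using $A^*v(b)=\langle v,A\mathbf 1_b\rangle/\nu(b)$.

**Theorem 4** *The final scores satisfy $\mathbb E\,\Phi(F)\ge v_1-\mathrm{OPT}_K-\epsilon$. Hence the expected exploitability of $\sigma^F$ is at most $\mathrm{OPT}_K+\epsilon$.*

**Proof.** Fix a $K$-bucket strategy with plan $x$. By (2), $\mathbb E\|v\|^2\le2$. Since $\mu\le\kappa\nu$, we have $\|H_e\|_*\le\gamma$, and so $\|F_e\|_*\le\gamma$ throughout.

Condition on the current scores. Then
$$\mathbb E\langle f_e,H_e\rangle=\lambda^{-2}\,\mathbb E\|Af_e\|^2 .$$
This is always nonnegative, and it is at least 1 if $\langle f_e,x_e\rangle\ge\delta$. As $\langle f_e,x_e\rangle\le1$, in both cases $\mathbb E\langle f_e,H_e-x_e\rangle\ge-\delta$. The definition of $f_e$, Theorem 3 and the Cauchy-Schwarz inequality now give
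$$\mathbb E\sum_eg_e(H_e-x_e)\ge-B\Big(6B\kappa\delta+2\gamma\cdot\frac{144B^3R\gamma}{\tau\sqrt M}\Big)\ge-\frac\epsilon2 .$$

Let $F^t$ be the scores after $t$ iterations, and let $\alpha_t=\Phi_\tau(x)-\epsilon/2-\mathbb E\,\Phi_\tau(F^t)$. By concavity, $\mathbb E\sum_eg_e(H_e-F^t_e)\ge\alpha_t$. With $\Gamma=144B^2\gamma^2/\tau$, Theorem 2 yields
$$\alpha_{t+1}\le\frac t{t+2}\,\alpha_t+\frac{2\Gamma}{(t+2)^2}.$$
By induction, $\alpha_t\le2\Gamma/(t+2)$ for $t\ge1$, so $\alpha_N\le\epsilon/4$. Passing from $\Phi_\tau$ to $\Phi$ costs at most $2B\tau=\epsilon/4$. Thus $\mathbb E\,\Phi(F)\ge\Phi(x)-\epsilon$ for every such $x$, and Theorem 1 gives both claims. □

**Compressing by Clustering.** It remains to build a compressor of size linear in $nK$. We begin with a weak clustering step. Using data points as centers is familiar from segmentation problems (Kleinberg, Papadimitriou, and Raghavan 2004).

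Let $v_i$ be Euclidean vectors with positive weights $w_i$ that sum to 1, and let $a=\sum_iw_i\|v_i\|$. Draw $K$ indices independently with probabilities $w_i\|v_i\|/a$. Their unit vectors $v_i/\|v_i\|$, together with the zero vector, are the **centers**. Assign each $i$ to the center that has the largest inner product with $v_i$. This gives a partition with at most $K+1$ nonempty cells.

Let $Q$ replace each vector by the weighted mean of its cell. It is an orthogonal projection for the norm $\|v\|^2=\sum_iw_i\|v_i\|^2$. If $a=0$, we use a single cell and read $0/0$ as $0$ below.

**Theorem 5** *For any disjoint sets $C_1,\dots,C_K$, let $\beta=\sum_k\|\sum_{i\in C_k}w_iv_i\|$. Then $\mathbb E\|Qv\|\ge\beta^2/(2a)$.*

**Proof.** Let $\phi_i$ be the center assigned to $i$. It is constant on cells and has norm at most 1, so $\|Qv\|\ge\sum_iw_i\langle v_i,\phi_i\rangle$. Replacing any $\phi_i$ by another center cannot increase this sum. For $i\in C_k$, use the first center drawn from $C_k$ if there is one. In all other cases use zero.

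Let $s_k=\sum_{i\in C_k}w_iv_i$, and let $q_k$ be the probability that a draw lands in $C_k$. Sets with $q_k=0$ have $s_k=0$ and can be dropped. A center drawn from $C_k$ has mean $s_k/(aq_k)$. One is drawn with probability $1-(1-q_k)^K\ge q_k/(q_k+1/K)$. By Cauchy-Schwarz,
$$\mathbb E\|Qv\|\ge\sum_k\frac{\|s_k\|^2}{a(q_k+1/K)}\ge\frac{\beta^2}{a\sum_k(q_k+1/K)}\ge\frac{\beta^2}{2a}.\qquad\square$$

One clustering is not enough, because it may capture variation that is unrelated to the optimal abstraction. We therefore subtract what it captures and cluster the remainder, as in the energy argument of Frieze and Kannan (1999). The compressor subtracts a random number of clusterings and keeps the next one. All of these operations are linear in $f$ once the partitions are chosen, which is what allows Boost-BR to use their adjoint.

Set $\delta_1=\delta$, $T_j=\lceil(6/\delta_j)^4\rceil$ and $\delta_{j+1}=\delta_j/(2T_j)$. Let $\bar T=T_1+\dots+T_R$ and $d=n(K+1)$.

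**Theorem 6** *There is a $(\delta,\delta_R)$-compressor whose output can be stored in $O(\bar Td)$ words and applied to any $\mathbf 1_b$ in $O(\bar Td)$ time. It makes $O\big(\bar T^4d\,\min\{K,\,16^{\bar T}\log 2d\}\big)$ queries.*

**Proof.** *Construction.* At stage $j$ we have a set $I_j$ of at most $d$ **rows**, with a probability distribution $w$. We also have a contraction $W_j$ from functions of $(b_1,\dots,b_j)$ to $L^2(w)$. A **column** is a suffix $y=(b_{j+1},\dots,b_r)$, weighted by $\nu$. Define the matrix $G_j(\cdot,y)=W_jf(\cdot,y)$, whose columns have norm at most 1. Initially the rows are the values of $b_1$, $w=\nu_1$, and $W_1$ is the identity.

For $j<r$, let $T=T_j$, $\xi=1/(2\sqrt T)$ and
$$S=\big\lceil\xi^{-4}\min\{K+1,\;2\cdot16^{\bar T}\ln(2d^2)\}\big\rceil .$$
Starting from $D_0=G_j$, do the following for $t=1,\dots,T$.

1. Draw $S$ independent columns. Each column of $D_{t-1}$ is a known contraction applied to $f(\cdot,y)$, so estimate it by (2) with $m=d/\xi^2$.
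2. Cluster the rows of the estimated matrix as in Theorem 5, with inner products averaged over the $S$ columns. Let $Q_t$ be the resulting projection on $L^2(w)$.
3. Define $D_t=(\mathrm{Id}-Q_t)D_{t-1}$. This matrix is never stored.

Now draw $s$ uniformly from $\{1,\dots,T\}$, and let
$$A_j=Q_s(\mathrm{Id}-Q_{s-1})\cdots(\mathrm{Id}-Q_1).$$
We regard its output as a function on the cells of the $s$th partition, weighted by their masses. The rows $I_{j+1}$ are pairs of a cell and a value of $b_{j+1}$, with product weights. Set $W_{j+1}=(A_jW_j)\otimes\mathrm{Id}$. This is a contraction because $\nu$ is a product distribution. The compressor outputs $A=W_r$.

Only the partitions and weights are stored, and each $Q_t$ can be applied in $O(d)$ time. We compute $A\mathbf 1_b$ by passing one vector through the stages in order. Stage $j$ makes $TSd/\xi^2$ queries. This gives the stated resource bounds.

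*The comparison matrix.* Fix a $K$-chain $X$ with $|\langle f,X\rangle|\ge\delta$. For the analysis, set $X_1=X$, and let $X_{j+1}$ be $Q_sX_j$ viewed as a matrix with rows $I_{j+1}$. By induction,
$$X_j(i,y)=\sum_{k=1}^K\theta_k(i)\chi_k(y),\qquad\theta_k\ge0,\quad\sum_k\theta_k(i)\le1, \tag{3}$$
where the $\chi_k(y)\in[0,1]$ are the entries of $P_{j+1}(b_{j+1})\cdots P_r(b_r)$. Indeed, averaging $\theta$ over a cell and multiplying by $P_{j+1}(b_{j+1})$ both preserve these conditions. We will show that $\mathbb E|\langle G_j,X_j\rangle|\ge\delta_j$ for every $j$.

*One clustering step.* Condition on everything before step $t$ of stage $j$. Write $D=D_{t-1}$ and $\rho_{t-1}=|\langle D,X_j\rangle|$. Let $\hat D$ be the estimated matrix, with rows $v_i$. A subscript $S$ denotes averaging over the sampled columns.

Choose the sign $\varsigma$ that makes $\varsigma\langle\hat D,X_j\rangle_S\ge0$. Put row $i$ in the set $C_k$ that maximizes $\varsigma\langle v_i,\chi_k\rangle_S$, provided this maximum is positive. By (3), these sets have $\beta\ge|\langle\hat D,X_j\rangle_S|$. The estimate is unbiased, so $\mathbb E\beta\ge\rho_{t-1}$. By (2), $\mathbb E\|\hat D-D\|_S\le\xi$, and so $\mathbb Ea\le\mathbb E\|\hat D\|_S\le2$. Theorem 5 and Cauchy-Schwarz give
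$$\mathbb E\|Q_t\hat D\|_S\ge\frac{(\mathbb E\beta)^2}{2\,\mathbb Ea}\ge\frac{\rho_{t-1}^2}4 . \tag{4}$$

To pass from the sampled columns to all columns, let
$$U=\max_Q\big|\,\|QD\|_S^2-\|QD\|^2\big|,$$
where $Q$ ranges over partitions with at most $K+1$ cells. We bound $U$ in two ways.

First, let $\Sigma$ be the mean of the operator $D(\cdot,y)\otimes D(\cdot,y)$ on $L^2(w)$, and let $\Sigma_S$ be its sample mean. The difference inside $U$ is $\mathrm{tr}\,Q(\Sigma_S-\Sigma)$. We have $\|Q\|_{\rm HS}^2\le K+1$ and $\mathbb E\|\Sigma_S-\Sigma\|_{\rm HS}^2\le1/S$. Hence $\mathbb EU\le\sqrt{(K+1)/S}$.

Second, $\|QD\|^2$ is a convex combination of inner products between pairs of rows, with coefficients that depend only on $Q$ and $w$. Each factor $\mathrm{Id}-Q_t$ at most doubles the largest absolute entry, so $|D|\le2^{\bar T}$. Hoeffding's maximal inequality over the $d^2$ pairs gives $\mathbb EU\le4^{\bar T}\sqrt{2\ln(2d^2)/S}$.

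By our choice of $S$, one of these bounds is at most $\xi^2$. Since $\|Q_tD\|\ge\|Q_t\hat D\|_S-\|\hat D-D\|_S-\sqrt U$, (4) implies
$$\mathbb E\|Q_tD_{t-1}\|\ge\rho_{t-1}^2/4-2\xi . \tag{5}$$

*One stage.* Now condition only on the earlier stages. By orthogonality, $\sum_t\|Q_tD_{t-1}\|^2=\|D_0\|^2-\|D_T\|^2\le1$. The average of $\|Q_tD_{t-1}\|$ over $t$ is thus at most $1/\sqrt T$. By (5), the average of $\mathbb E\rho_{t-1}^2$ is at most $8/\sqrt T$. So some $t$ has $\mathbb E\rho_{t-1}\le3T^{-1/4}$.

Since $D_0=D_{t-1}+\sum_{l<t}Q_lD_{l-1}$,
$$\sum_{l=1}^T\mathbb E|\langle Q_lD_{l-1},X_j\rangle|\ge\rho_0-3T^{-1/4}.$$
For the randomly chosen $s$, we have $\langle Q_sD_{s-1},X_j\rangle=\langle Q_sD_{s-1},Q_sX_j\rangle=\langle G_{j+1},X_{j+1}\rangle$. Removing the conditioning and using the induction hypothesis,
$$\mathbb E|\langle G_{j+1},X_{j+1}\rangle|\ge\frac{\delta_j-\delta_j/2}{T_j}=\delta_{j+1}.$$
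Finally, $G_r=Af$ and $\|X_r\|\le1$. Therefore $\mathbb E\|Af\|\ge\delta_r\ge\delta_R$. □

Combining the compressor with boosting gives our main result.

**Theorem 7** *Consider a card game that satisfies the near independence and simulation assumptions. For every $K\ge1$ and $\epsilon\in(0,1)$, Boost-BR returns a strategy with expected exploitability at most $\mathrm{OPT}_K+\epsilon$. There is a factor $C=(\kappa B/\epsilon)^{2^{O(R)}}$, independent of $n$, $K$ and the number of deals, such that:*

1. *The strategy takes at most $CnK$ words, and each decision takes at most $CnK$ operations.*
2. *The algorithm makes at most $CnK\min\{K,\,2^C\log2nK\}$ simulator calls.*
3. *Its running time is at most $CnK$ times this bound on calls.*

**Proof.** The exploitability bound follows from Theorems 4 and 6. Since $\delta_{j+1}=\Omega(\delta_j^5)$, each of $1/\delta_R$, $\bar T$, $\gamma$, $N$ and $M^R$ is at most $(\kappa B/\epsilon)^{2^{O(R)}}$. The compressor runs at most $NB$ times, and each run adds $O(\bar Td)$ words. Each query takes $O(B^2M^R)$ simulator calls and one application of a contraction. Each call is followed by $O(B)$ score evaluations. Each clustering takes $O(dKS)$ further operations, which is $O(K)$ per query. Multiplying these bounds proves the theorem. □

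## Further Analysis

We first convert the output into an ordinary abstraction, and then reduce the dependence on the number of rounds. We finish with two limits on what any algorithm can achieve.

**Ordinary Abstractions.** The output of Boost-BR carries vectors from round to round instead of buckets. At the cost of a larger constant, these can be replaced by table lookups.

**Theorem 8** *Fix $R$, $B$, $\kappa$ and $\epsilon$. There is a constant $c$ such that, in polynomial time and with $O(nK\log2nK)$ simulator calls, we can find a $(K+1)^c$-bucket strategy with expected exploitability at most $\mathrm{OPT}_K+2\epsilon$. Its bucket is the tuple of states of $c$ deterministic automata with at most $K+1$ states each. It takes $O(nK)$ words, and each decision takes $O(1)$ operations.*

**Proof.** Consider one pair $(A,v)$. Expanding $A_j^*=(\mathrm{Id}-Q_1)\cdots(\mathrm{Id}-Q_{s-1})Q_s$ gives a signed sum of at most $2^{T_j}$ products of averaging operators. Each product is a Markov kernel from rows to cells, and it carries the row weights to the cell weights.

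It follows that $A^*v$ is a signed sum of at most $2^{\bar T}$ functions of the form $b\mapsto\mathbb E\,v(k_{r-1},b_r)$. Here $k_0$ is a fixed start state, and the cell $k_j$ is drawn from the $j$th kernel at row $(k_{j-1},b_j)$.

Choose one of these terms uniformly, and independently sample and fix one transition for each row of each kernel. This gives a deterministic automaton. Multiplied by its sign and by the number of terms, its output is an unbiased estimate of $A^*v$. Averaged over the transitions and over $b\sim\nu$, the final row has distribution $w$. The estimate therefore has mean square at most $4^{\bar T}\|v\|^2$.

Replace each $A^*v$ by the average of $\lceil(6B\gamma2^{\bar T}/\epsilon)^2\rceil$ independent estimates. Each score changes by at most $\epsilon/(6B)$ in $\|\cdot\|_*$. By (1), $\mathbb E\,\Phi$ falls by at most $\epsilon$, and Theorems 1 and 4 give the exploitability bound. The total number of automata depends only on the fixed parameters. □

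**Many Rounds.** The exponent in Theorem 7 grows with $R$, because every stage keeps only part of the correlation. A second compressor avoids this loss by using space quadratic in $K$. It is a tensor-train truncation (Oseledets 2011) computed by column sampling (Frieze, Kannan, and Vempala 2004). Bakshi et al. (2025) use a related truncation to learn matrix product states.

**Theorem 9** *Boost-BR can achieve expected exploitability at most $\mathrm{OPT}_K+\epsilon$ with a strategy of $nK^2(\kappa BR/\epsilon)^{O(1)}$ words, using $nK^2(\kappa BR/\epsilon)^{O(R)}$ simulator calls.*

**Proof.** We use the stages of Theorem 6 with a different $A_j$. Let $S=\lceil2K(2R/\delta)^4\rceil$ and $d=nS$. Draw $S$ columns of $G_j$, and estimate each by (2) with $m=d$. Let $Q$ project onto the span of the estimates, and let $A_j$ return the coordinates of this projection in an orthonormal basis. These coordinates, each with weight 1, take the place of the cells.

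For a $K$-chain $X$, now set $X_j(\cdot,y)=W_jX(\cdot,y)$. Its columns have norm at most 1 and lie in a space of dimension at most $K$. Let $\Pi$ project onto this space, and let $\Sigma=\mathbb E_y\,G_j(\cdot,y)\otimes G_j(\cdot,y)$. The correlation lost in stage $j$ is $\langle(\mathrm{Id}-Q)G_j,X_j\rangle$. Its square is at most
$$\|\Pi(\mathrm{Id}-Q)G_j\|^2=\mathrm{tr}\,\Pi(\mathrm{Id}-Q)\Sigma(\mathrm{Id}-Q)\le\sqrt K\,\|(\mathrm{Id}-Q)\Sigma\|_{\rm HS}.$$

Let $\hat\Sigma$ be the sample mean of $\hat G_j(\cdot,y)\otimes G_j(\cdot,y)$. It is unbiased, and $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le2/S$. Its range lies in the span of the estimates, so $(\mathrm{Id}-Q)\hat\Sigma=0$. The expected absolute loss is therefore at most $(2K/S)^{1/4}\le\delta/(2R)$.

Summing over the stages gives a $(\delta,\delta/2)$-compressor. It stores $O(RnS^2)$ words and makes $O(RnS^2)$ queries. The result follows from Theorem 4. □

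**Abstraction Size.** The factor $nK$ cannot be removed from either the size or the number of simulator calls.

**Theorem 10** *Let $R\ge2$ and $K\le n^{R-1}$. There is a family of games with $\kappa=1$, $B=3$ and $\mathrm{OPT}_K=0$ on which guaranteeing expected exploitability below $1/8$ requires more than $nK/2$ simulator calls. It also requires more than $nK/8$ bits of output, in any encoding that is decoded without access to the payoffs.*

**Proof.** Let the observations be independent uniform digits in base $n$. Let $k$ be the number $b_1\cdots b_{R-1}$ modulo $K$. It can be tracked with $K$ buckets, and each residue has probability at least $1/(2K)$. In the last round, player 1 wins if she guesses the entry $c(k,b_R)$ of a uniformly random binary table. Thus $\mathrm{OPT}_K=0$.

If a strategy guesses 1 with probability $p(k,b)$ given $k$ and $b_R=b$, then its exploitability is at least $\frac1{2nK}\sum_{k,b}|p(k,b)-c(k,b)|$. It is enough to show that this sum has expectation at least $nK/4$.

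A simulator call reveals one entry. After $nK/2$ calls, at least $nK/2$ entries are unseen, and each contributes $1/2$ in expectation.

For any fixed $p$, the sum has independent terms in $[0,1]$ and mean $nK/2$. By Hoeffding's maximal inequality, its minimum over $2^{nK/8}$ choices of $p$ has expectation at least $nK/2-nK\sqrt{\ln2}/4\ge nK/4$. □

Theorem 7 counts words instead of bits, but it does not rely on high precision in the output. Each map $A$ is determined by $\nu$ and its partitions. With probability at least $1-\epsilon$, every stored $v$ has norm at most $\sqrt{2NB/\epsilon}$. By (1), rounding its coordinates in an orthonormal basis to $O(\log CnK)$ bits then costs at most $\epsilon$.

**Exactly $K$ Buckets.** Our algorithms leave the class of $K$-bucket strategies, and some such relaxation is necessary. The proof borrows the use of stars in triangle-free graphs from the hardness of $k$-means (Awasthi et al. 2015).

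**Theorem 11** *There is a constant $\epsilon_0>0$ for which finding a $K$-bucket strategy with exploitability at most $\mathrm{OPT}_K+\epsilon_0$ is NP-hard. This holds for explicitly given games with $R=2$, $B=3$ and $\kappa=1$, where $K$ is part of the input.*

**Proof.** Minimum vertex cover in cubic graphs is NP-hard to approximate within some constant factor greater than 1 (Alimonti and Kann 2000). Subdividing every edge twice removes all triangles and raises the optimum by the original number of edges, which is at most three times the optimum. The hardness therefore holds for triangle-free graphs of maximum degree 3.

Given such a graph, let $b_1$ be a uniform edge $\{i,j\}$. Let $b_2$ be an independent uniform seed that gives each vertex $i$ an unbiased sign $h_i(b_2)$, with any four signs independent. Polynomially many seeds suffice (Alon, Babai, and Itai 1986). In round 2, player 1 chooses $a\in\{\pm1\}$ and wins $1/2+a(h_i+h_j)/4$.

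The best expected payoff on each edge is $3/4$, and playing the sign of either endpoint achieves it. So $\mathrm{OPT}_K=0$ when $K$ is the size of a minimum cover.

Now take a $K$-bucket strategy with exploitability at most $\epsilon_0$. Let $c_k(b_2)$ be its mean action in bucket $k$. Say that $k$ *serves* $\{i,j\}$ if $\mathbb E\,c_k(h_i+h_j)>3/4$. A sum of four independent signs has mean absolute value $3/2$, so no bucket serves two disjoint edges. As there are no triangles, the edges served by one bucket share a vertex.

On an edge that no bucket serves, the strategy loses at least $1/16$. The graph has at most $3K$ edges, so at most $48\epsilon_0K$ are unserved. We obtain a cover of size at most $(1+48\epsilon_0)K$. Trying every $K$ therefore approximates minimum vertex cover within $1+48\epsilon_0$, which is NP-hard for small enough $\epsilon_0$. □

## Conclusion

CFR-BR finds the best strategy in a given perfect recall abstraction, and leaves the choice of abstraction to the designer. We have shown that in card games with public betting, nearly independent observations and a conditional simulator, one algorithm can match every finite-state choice to within $\epsilon$ in expectation. With the other parameters fixed, its output size and its number of simulator calls have the best possible dependence on $n$ and $K$, up to logarithmic factors, although the corresponding problem with exactly $K$ buckets is NP-hard.

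The dependence on the betting tree and the accuracy is too large for direct use in poker. It remains open whether one efficient algorithm can have size linear in $K$ and polynomial in all of the other parameters, including the number of rounds.

## References

Alimonti, P., and Kann, V. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237:123–134.

Alon, N.; Babai, L.; and Itai, A. 1986. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7(4):567–583.

Awasthi, P.; Charikar, M.; Krishnaswamy, R.; and Sinop, A. K. 2015. The hardness of approximation of Euclidean k-means. In *SoCG*.

Bakshi, A.; Bostanci, J.; Kretschmer, W.; Landau, Z.; Li, J.; Liu, A.; O'Donnell, R.; and Tang, E. 2025. Learning the closest product state. In *STOC*.

Bose, S.; Ibsen-Jensen, R.; and Totzke, P. 2024. Bounded-memory strategies in partial-information games. arXiv:2405.09406.

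Carminati, L.; Zhang, B. H.; Cacciamani, F.; Li, J.; Farina, G.; Gatti, N.; and Sandholm, T. 2026. Efficient representations for team and imperfect-recall equilibrium computation. arXiv:2605.01841.

Čermák, J.; Lisý, V.; and Bošanský, B. 2020. Automated construction of bounded-loss imperfect-recall abstractions in extensive-form games. *Artificial Intelligence* 282.

Frieze, A., and Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica* 19(2):175–220.

Frieze, A.; Kannan, R.; and Vempala, S. 2004. Fast Monte-Carlo algorithms for finding low-rank approximations. *Journal of the ACM* 51(6):1025–1041.

Gilpin, A.; Sandholm, T.; and Sørensen, T. B. 2007. Potential-aware automated abstraction of sequential games, and holistic equilibrium analysis of Texas hold'em poker. In *AAAI*.

Hazan, E., and Singh, K. 2021. Boosting for online convex optimization. In *ICML*.

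Hoda, S.; Gilpin, A.; Peña, J.; and Sandholm, T. 2010. Smoothing techniques for computing Nash equilibria of sequential games. *Mathematics of Operations Research* 35(2):494–512.

Johanson, M.; Bard, N.; Burch, N.; and Bowling, M. 2012. Finding optimal abstract strategies in extensive-form games. In *AAAI*.

Johanson, M.; Burch, N.; Valenzano, R.; and Bowling, M. 2013. Evaluating state-space abstractions in extensive-form games. In *AAMAS*.

Kearns, M.; Mansour, Y.; and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

Kleinberg, J.; Papadimitriou, C.; and Raghavan, P. 2004. Segmentation problems. *Journal of the ACM* 51(2):263–280.

Koller, D., and Megiddo, N. 1992. The complexity of two-person zero-sum games in extensive form. *Games and Economic Behavior* 4(4):528–552.

Kroer, C., and Sandholm, T. 2016. Imperfect-recall abstractions with bounds in games. In *EC*.

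Lanctot, M.; Gibson, R.; Burch, N.; Zinkevich, M.; and Bowling, M. 2012. No-regret learning in extensive-form games with imperfect recall. In *ICML*.

Oseledets, I. V. 2011. Tensor-train decomposition. *SIAM Journal on Scientific Computing* 33(5):2295–2317.

Waugh, K.; Schnizlein, D.; Bowling, M.; and Szafron, D. 2009. Abstraction pathologies in extensive games. In *AAMAS*.

Zheng, R.; Sim, R.; and Varvitsiotis, A. 2026. Solving imperfect-recall games via sum-of-squares optimization. arXiv:2602.21722.
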